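# Sequential Target Defense in Conical Environments: Exact Value with Restarts, Closed-Form Bounds, and a Critical Angle against Fast Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Pourghorban and Maity in which one defender guards a conical target against slower, sensing-limited attackers that arrive one at a time. Their bounds on the capture percentage assume that the defender restarts from the apex after each miss. Under the same rule, we characterize the value of the game exactly, for finitely and infinitely many arrivals and for any distribution of the independent arrival angles. Non-convex cones are covered when the attackers' sensing radius is below the target radius. For uniform arrivals, and under three parametric assumptions, we give closed-form bounds. In convex cones they meet as the sensing radius vanishes. Finally, suppose that the warning zone is at least as deep as the target radius. Against attackers nearly as fast as the defender, with any admissible sensing radius, the long-run capture percentage is 100 whenever the half-angle is below $\arcsin((7-\sqrt{17})/16)\approx10.36^\circ$. This angle cannot be increased. In this regime the earlier upper bound can be arbitrarily close to 50, so it does not bound the value of the game.

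## I. INTRODUCTION

A defender that meets attackers one after another begins each encounter where the previous one ended. An attacker that cannot avoid capture can therefore still help its team by choosing where it is caught. In a cone, the worth of a capture point depends on its angle as well as its radius, and the side walls limit the points available to the attacker.

We analyze both effects in the model of Pourghorban and Maity [1]. The strategies in [1] optimize the probability of the next capture. We work instead with the expected length of the whole run of captures, which determines the value of the game with restarts.

### A. Key Related Works

Target defense against one sensing-limited attacker was studied in [2]. Sequential arrivals around a circular target were analyzed in [3] by a renewal argument, which we also use, and Dubins vehicles are treated in [4]. Conical environments with non-evading attackers appear in [5].

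The closest work is [1]. For convex cones and uniform arrivals, its Lemmas 4 and 5 use two-state Markov chains to bound the capture fraction. In the long run the bounds become

$$\frac1{2-p^*}\le J_\infty\le\frac1{2-q^*},\tag{1}$$

where $p^*$ and $q^*$ are the probabilities of the next capture from two particular points. They are derived for a restricted family of engagements, and non-convex cones are left for future work. We know of no sharper bounds for this game.

Our pursuit law is that of Dorothy et al. [6], who also solve the obstacle-free game whose payoff depends on the capture point. Huang et al. [7] study dominance regions among obstacles, including a single corner.

### B. Main Contributions

- **Exact value (Theorem 1).** With restarts, the long-run value is $1-1/W(0)$, where $W$ is the limit of a monotone iteration. Each iterate gives two-sided bounds. Under Assumption 2 and for a small enough sensing radius, this is also the value without the restart rule (Proposition 1).
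- **Closed-form bounds (Theorem 2).** Under Assumptions 1–3 and uniform arrivals, we obtain bounds that hold against all strategies. In convex cones their gap vanishes with the sensing radius, while the gap in (1) can tend to $1/3$.
- **A critical angle (Theorem 3).** For uniform arrivals and fast attackers, we find the largest half-angle below which the defense is perfect for all admissible radii. The strategy pins attackers against the walls, and it can exceed the upper bound in (1) by almost $1/2$.

### C. Organization

Section II states the problem, and Section III solves a single round. Section IV gives the value of the game. Section V derives the closed-form bounds, and Section VI treats narrow cones. Section VII contains a numerical comparison, and Section VIII concludes.

*Notation:* We write $\hat u(\theta)=(\cos\theta,\sin\theta)$. The Euclidean norm and polar angle of $x$ are $|x|$ and $\angle x$. "Lower semicontinuous" is abbreviated to lsc.

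## II. PROBLEM STATEMENT

Let $K=\{r\hat u(\theta):r\ge0,\ |\theta|\le\Phi\}$ with $0<\Phi<\pi$. The target is $\{x\in K:|x|\le r_T\}$. The environment is $E=\{x\in K:|x|\le R\}$, where $R=r_T+\rho_T$. The walls of $K$ block motion and sensing. The shortest-path distance in $K$ is

$$\operatorname{dist}(x,y)=\begin{cases}|x-y|,&|\angle x-\angle y|\le\pi,\\ |x|+|y|,&\text{otherwise.}\end{cases}$$

In each *round*, an attacker appears at $R\hat u(\theta)$. The angles are independent with law $\mu$, which is uniform in [1]. The round ends in a *capture* if the defender meets the attacker. It ends in a *miss* if the attacker first reaches the target or evades through the outer arc. Ties go to the attacker, as in [6], whereas [1] awards them to the defender. The next round begins at once. A round that never ends yields no further captures.

The defender starts at the apex $0$. With $S(N)$ denoting the number of captures in $N$ rounds, the defender maximizes and the attackers minimize

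$$J=\frac{\mathbb E[S(N)]}{N}\qquad\text{or}\qquad J_\infty=\liminf_{N\to\infty}\frac{\mathbb E[S(N)]}{N}.$$

In the *restart game*, the defender is placed at the apex after every miss, as in Algorithm 1 of [1]. In the *free game*, it begins the next round wherever it is.

### A. Agents' Dynamics and Capabilities

The agents control their velocities directly. The maximum speed is $1$ for the defender and $\nu\in(0,1)$ for the attackers. The defender stays in $E$ and observes the current attacker. The attacker follows

$$a_\theta(t)=(R-\nu t)\hat u(\theta),\qquad 0\le t\le T:=\rho_T/\nu,$$

until the defender is within distance $\rho_A>0$. We call that moment *detection*. From then on the attacker moves freely, and it evades if it is on the outer arc. Strategies are measurable and non-anticipative, and they may be randomized.

### B. Parametric Assumptions

Put $\gamma=\nu/(1-\nu^2)$, $\ell=\gamma\rho_A$ and $\kappa=\rho_A/(1+\nu)$.

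**Assumption 1.** $\rho_T>(1+2\gamma)\rho_A$.

**Assumption 2.** $\nu r_T<\rho_T$, that is, $r_T<T$.

**Assumption 3.** $\rho_A<r_T$.

The first two are strict versions of the assumptions in [1]. We always impose Assumption 3 when $K$ is non-convex. Otherwise each assumption is used only where stated.

### C. Apollonius Circle

For an attacker at $a$ and a defender at $z\ne a$, the Apollonius disc is $\mathcal A=\{y:|y-a|\le\nu|y-z|\}$. It has center $a-\nu\gamma(z-a)$ and radius $\gamma|z-a|$.

**Lemma 1** ([6, Theorem 1])**.** In the plane, for each $\epsilon>0$, the defender has a feedback strategy that captures the attacker in finite time. Until capture, the attacker stays in the disc $\mathcal A_\epsilon$ obtained by adding $\epsilon$ to the radius of $\mathcal A$.

## III. GAME ANALYSIS

### A. Capture in the Presence of Walls

The attacker's dominance region is the compact set

$$\mathcal D(a,z)=\{y\in K:\operatorname{dist}(a,y)\le\nu\operatorname{dist}(z,y)\}.$$

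We call $(a,z)$ *safe* if $r_T<|y|<R$ for all $y\in\mathcal D(a,z)$. The map $\mathcal D$ is locally bounded and has a closed graph, so safety is an open condition.

**Lemma 2.** (a) The attacker can reach any $y\in\mathcal D$ without being met earlier. In particular, it can force a miss from an unsafe configuration.

(b) Let $(a,z)$ be safe, with $\operatorname{dist}(a,z)<r_T$ if $K$ is non-convex. For any neighborhood $U$ of $\mathcal D$ in $K$, the defender can force a capture in $U$.

*Proof.* (a) We follow [7, Lemma 6]. A point $v\ne y$ on the shortest path from $a$ to $y$ satisfies

$$\operatorname{dist}(a,v)\le\nu\operatorname{dist}(z,y)-\operatorname{dist}(v,y)<\nu\operatorname{dist}(z,v).$$

(b) We first find a closed convex sector $K'\subset K$ that contains $z$ and a neighborhood of $\mathcal D$ in $K$. If $K$ is convex, take $K'=K$.

Otherwise, part (a) and $0\notin\mathcal D$ show that $\mathcal D$ is a union of segments issuing from $a$. Suppose that some $y\in\mathcal D$ has $|\angle y-\angle z|=\pi$. Then $(1-\sigma)z+\sigma y=0$ for some $\sigma\in(0,1)$. The point $(1-\sigma)a+\sigma y=(1-\sigma)(a-z)$ lies in $\mathcal D$ and has norm below $r_T$, contradicting safety.

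By connectedness, $|\angle y-\angle z|<\pi$ throughout $\mathcal D$, so $\mathcal D\subset\mathcal A$. Since $0\notin\mathcal A$, the connected set $\mathcal D$ spans an angle less than $\pi$. Hence so does $\mathcal D\cup\{z\}$, and a slightly wider sector within $K$ serves as $K'$.

In both cases $\mathcal D=\mathcal A\cap K'$. Shrink $U$ to a relatively open set whose closure lies in $K'\cap\{r_T<|y|<R\}$, and choose $\epsilon$ with $\mathcal A_\epsilon\cap K'\subset U$. Let a virtual defender follow Lemma 1. The real defender occupies its nearest-point projection onto the convex set $K'\cap E$, which moves at speed at most $1$.

The attacker cannot leave $U$, since its first exit point would lie in $\mathcal A_\epsilon\cap K'$. When the virtual defender meets it, the real one does too. ∎

If $(a_\theta(\tau),z)$ is safe, then $r_T\hat u(\theta)\notin\mathcal D$, so $\operatorname{dist}(z,r_T\hat u(\theta))<T-\tau$. Thus a defender starting at $x$ can reach a safe configuration only if

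$$\operatorname{dist}(x,r_T\hat u(\theta))<T.\tag{2}$$

### B. Approaching without Detection

**Lemma 3.** Let $x,z\in E$ and $0<\tau\le T$ satisfy

$$|x|<R-\rho_A,\qquad \operatorname{dist}(x,z)\le\tau,\qquad z\cdot\hat u(\theta)<|a_\theta(\tau)|-\rho_A.$$

If $K$ is non-convex, let $z$ lie on the attacker's ray. Then the defender can go from $x$ to $z$ undetected, arriving at time $\tau$.

*Proof.* Follow the shortest path at constant speed. If it is a segment, the gap between the agents along $\hat u(\theta)$ is affine in time and exceeds $\rho_A$ at both ends. Otherwise the path passes through the apex. The distance between the agents is then at least $|a_\theta(t)|$ on the first leg, and it decreases to its final value on the second. ∎

Under Assumptions 1–3 we use two maneuvers, both adapted from [3].

*Head-on engagement.* For a small margin $\eta>0$, let $\ell_\eta,\kappa_\eta$ be $\ell,\kappa$ with $\rho_A+\eta$ in place of $\rho_A$. The defender is at $(r_T+\eta-\kappa_\eta)\hat u(\theta)$ at time $T-\eta/\nu-\kappa_\eta$. The separation is then $\rho_A+\eta$, and $\mathcal D$ lies within distance $\ell_\eta$ of $(r_T+\eta+\ell_\eta)\hat u(\theta)$. For small $\eta$, this configuration is safe, capture occurs at radius below $R-\rho_A$, and Lemma 3 applies from the apex.

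*Retreat.* From a radius below $R-\rho_A$, the defender runs toward the apex and stops there. It is never detected, so the round ends in a miss at time $T$.

### C. Optimal Engagement Configurations

Let $\bar\rho=2\rho_A$ for convex $K$, and $\bar\rho=\min\{2\rho_A,r_T\}$ otherwise. Let $\Lambda(x,\theta)$ be the set of pairs $(\tau,z)$ such that:

- the defender can go from $x$ to $z$ while remaining undetected on $[0,\tau]$;
- $(a_\theta(\tau),z)$ is safe, with separation less than $\bar\rho$.

We call these pairs *engagements*. Finding them is a one-player reachability problem. For lsc $f:E\to[0,\infty]$, define

$$Qf(x,\theta)=\sup_{(\tau,z)\in\Lambda(x,\theta)}\ \min_{y\in\mathcal D(a_\theta(\tau),z)}f(y),\qquad \mathcal Lf(x)=\int Qf(x,\theta)\,\mu(d\theta),$$

with $\sup\emptyset=0$. The inner minimum is lsc in the configuration and has a Borel minimizer [8, Proposition 7.33].

**Lemma 4.** The functions $Qf$ and $\mathcal Lf$ are lsc. The operator $\mathcal L$ is monotone and positively homogeneous. If lsc functions $f_k$ increase to $f$, then $\mathcal Lf_k$ increases to $\mathcal Lf$.

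*Proof.* Take a path from $x$ to an engagement whose inner minimum exceeds a number $q$. From a nearby point $x'$, go to $x$ and follow this path with a small delay. Non-detection, the separation bound, safety and the bound $q$ all persist for $(x',\theta')$ near $(x,\theta)$. So $Qf$ is lsc, and Fatou's lemma gives the same for $\mathcal Lf$.

Monotonicity and homogeneity are immediate. Increasing limits of lsc functions commute with minima over compact sets, and also with suprema and integrals. ∎

**Lemma 5.** Suppose that a round starting at $x$ pays $f(y)$ for a capture at $y$, and $0$ otherwise. The attacker can hold the payoff to at most $Qf(x,\theta)$. If $f$ is bounded, then for any $\epsilon>0$ the defender can end the round with payoff at least $Qf(x,\theta)-\epsilon$.

*Proof.* If the configuration at detection is unsafe, the attacker forces a miss. Otherwise it goes to a minimizer of $f$ on $\mathcal D$ and stops. In that case the configurations just before detection belong to $\Lambda(x,\theta)$. By lower semicontinuity, the minimum at detection is at most $Qf(x,\theta)$.

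The defender chooses an engagement with minimum above $Qf(x,\theta)-\epsilon$. It applies Lemma 2(b) to the open set where $f$ exceeds this level. The choice can be made Borel, because for each rational $q$, countably many of the neighborhoods in the proof of Lemma 4 cover $\{Qf>q\}$. If $\Lambda(x,\theta)$ is empty, the defender chases the attacker along its track, which ends the round in finite time. ∎

## IV. GAME PROGRESSION AND VALUE

### A. The Restart Game

Define

$$W_0=1,\qquad W_{k+1}=1+\mathcal LW_k,\qquad W=\lim_kW_k,\qquad \delta_k=\sup_E(W_{k+1}-W_k).$$

By Lemma 4, the sequence increases, $W$ is lsc, and $W=1+\mathcal LW$.

**Theorem 1.** Let $\mu$ be arbitrary, and let $\Phi\le\pi/2$ or $\rho_A<r_T$. The following hold in the restart game.

(a) For $N$ arrivals the value is $V_N(0)/N$, where $V_0=0$ and

$$V_{n+1}=V_n(0)+\mathcal L\big(1+V_n-V_n(0)\big).$$

(b) For the payoff $J_\infty$ the value is

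$$g=1-\frac1{W(0)},$$

with $g=1$ if $W(0)=\infty$. It is optimal for each attacker to force a miss when it can, and otherwise to stop at a minimizer of $W$ on its dominance region.

(c) For every $k$,

$$1-\frac1{W_k(0)}\le g\le1-\frac{1-\delta_k}{W_k(0)}.$$

The lower bounds increase to $g$. If $B=\sup W$ is finite, the gap is at most $B(1-1/B)^k$.

*Proof.* (a) Suppose that $V_n(x)$ is lsc and is the value, counted in captures, of the $n$-round game from $x$. For $n\ge1$ the recursion gives $V_n\ge V_{n-1}(0)$. Also $V_{n-1}(0)\ge V_n(0)-1$, since one more round adds at most one capture. So $f=1+V_n-V_n(0)$ is nonnegative, as it is for $n=0$.

With $n+1$ rounds left, a miss is worth $V_n(0)$ and a capture at $y$ is worth $V_n(0)+f(y)$. Lemmas 4 and 5 complete the induction.

(b) For the attackers' guarantee we may assume $W(0)<\infty$. Let $x_n$ be the defender's position after $n$ rounds. Treat an unending round, and all later ones, as misses. Lemma 5 with $f=W$ gives

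$$\mathbb E[W(x_n)\mid\text{past}]\le W(x_{n-1})-1+W(0)\Pr(\text{miss in round }n\mid\text{past}).\tag{3}$$

Summing and using $W\ge1$, we obtain $\mathbb E[S(N)]\le(N+1)g$.

For the defender's guarantee, fix $k\ge1$ and $\epsilon\in(0,1)$. A *cycle* is a run of captures together with the miss that ends it. In the first $k$ rounds of a cycle, the defender applies Lemma 5 to $W_{k-1},\dots,W_0$ in turn, with tolerance $\epsilon/k$. After that it chases.

Let $L_i$ be the minimum of $k+1$ and the length of cycle $i$. Backward induction gives

$$\mathbb E[L_i\mid\text{past}]\ge W_k(0)-\epsilon.\tag{4}$$

If $n_c$ cycles begin in the first $N$ rounds, then $\sum_{i\le n_c}L_i\le N+k$. The event $\{n_c\ge i\}$ is decided before cycle $i$, so $(W_k(0)-\epsilon)\,\mathbb E[n_c]\le N+k$. There are at most $n_c$ misses, and hence $J_\infty\ge1-1/(W_k(0)-\epsilon)$. Now let $\epsilon\to0$ and $k\to\infty$.

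(c) The upper bound is trivial unless $\delta_k<1$. In that case $f=W_k/(1-\delta_k)$ satisfies

$$1+\mathcal Lf=\frac{W_{k+1}-\delta_k}{1-\delta_k}\le f.$$

Since $f\ge1$, induction gives $W\le f$.

For the rate, suppose that $W_{k+1}\le(1+\epsilon_k)W_k$. This holds with $\epsilon_0=1$. Then

$$W_{k+2}\le1+(1+\epsilon_k)(W_{k+1}-1)\le\big(1+\epsilon_k(1-1/B)\big)W_{k+1}.$$

Thus $\delta_k\le B(1-1/B)^k$. ∎

**Remark 1.** Part (c) is analogous to the classical error bounds for value iteration [9]. If $W$ had the constant value $1/(1-p)$ at all capture points, and capture from the apex were certain, part (b) would give $g=1/(2-p)$. Both sides of (1) have this form.

### B. The Free Game

**Proposition 1.** Fix $r_T,\rho_T,\nu,\Phi$ satisfying Assumption 2. For all sufficiently small $\rho_A$ and every $\mu$, the free game with payoff $J_\infty$ also has value $g$.

*Proof.* Choose $r_1\in(r_T,\sqrt2\,r_T)$ with $r_1<\tau_1:=(R-r_1)/\nu$. Call a safe configuration $(a,z)$ with separation in $(\rho_A,2\rho_A)$ *late* if $a=a_\theta(\tau)$ with $\tau\ge\tau_1$, so that $|a|\le r_1$. The head-on engagement with margin $\rho_A/2$ is late. Denote its dominance region by $H_\theta$. All constants below are independent of $\rho_A$.

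*Step 1.* There is a constant $C$ such that a late configuration is an engagement from $y$ whenever $|y|<R-\rho_A$ and

$$\operatorname{dist}(y,a)+C\rho_A\le\tau.\tag{5}$$

To see this, let $\rho=|a-z|$. By Lemma 3, the defender can be on the attacker's ray, a distance $\rho$ ahead of it, at time $\tau-2\pi\rho/(1-\nu)$. It then copies the attacker's velocity and uses the spare speed $1-\nu$ to circle it at distance $\rho$.

For small $\rho_A$, the final circle meets at most one wall, so its part in $K$ is connected. The outward translates of that part along the ray stay in $E$ during the turn. Hence the defender reaches $z$.

*Step 2.* Suppose that $\Lambda(x,\theta)$ contains an engagement that is not late. Then

$$\operatorname{dist}(x,r_T\hat u(\theta))\le\tau+2\rho_A+\nu(T-\tau)\le T-(1-\nu)(T-\tau_1)+2\rho_A.$$

So the head-on configuration satisfies (5) with $y=x$.

*Step 3.* We show by induction that

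$$W_k(r\hat u(\theta))\le W_k(y)\qquad\text{for all }\theta,\ r>r_1\text{ and }y\in H_\theta.\tag{6}$$

This is clear for $k=0$, so assume it for $k$. Since $a\in\mathcal D(a,z)$, replacing an engagement that is not late by the head-on one does not decrease $\min_{\mathcal D}W_k$.

Take an engagement from $x=r\hat u(\theta)$ for an arrival $\theta'$, and make this replacement if needed. By Step 2, the resulting late configuration has $\operatorname{dist}(x,a)\le\tau+2\rho_A$. There are two cases.

- If $|\theta-\theta'|\le\pi/4$, then $\operatorname{dist}(r_T\hat u(\theta),a)\le r_1\le\tau-(\tau_1-r_1)$.
- Otherwise $\operatorname{dist}(s\hat u(\theta),a)$ grows in $s\in[r_T,R]$ at rate at least $c_0=(r_T-r_1/\sqrt2)/(2R)$. So $\operatorname{dist}(r_T\hat u(\theta),a)\le\tau+2\rho_A-c_0(r_1-r_T)$.

Since $y$ is within $O(\rho_A)$ of $r_T\hat u(\theta)$, (5) holds in both cases. Thus $QW_k(x,\theta')\le QW_k(y,\theta')$, which proves (6) for $k+1$.

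*Step 4.* Every late configuration satisfies (5) with $y=0$. By the replacement in Step 3, $W\le W(0)$ on $E$. Hence (3) holds in the free game.

By Steps 2 and 3, the defender's strategy in Theorem 1(b) can use late engagements only. Its captures then occur at radii below $\min\{T,R-\rho_A\}$. Wherever that strategy chases, the defender now retreats, and it reaches the apex before the round ends. So (4) holds as well. ∎

## V. BOUNDS ON CAPTURE PERCENTAGE

From now on $\mu$ is uniform.

### A. A Comparison Process

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and let $p>0$. Mark index $n$ unless $n-1$ is marked and $|U_n-U_{n-1}|\ge p$. The process regenerates after each unmarked index. The mean number of marks in a cycle is

$$M(p)=\sum_{k\ge0}\Pr\big(|U_{i+1}-U_i|<p\text{ for }1\le i\le k\big).$$

This is finite for $p<1$, because disjoint pairs have large jumps independently. By the renewal theorem, the expected fraction of marks tends to $F(p)=M(p)/(1+M(p))$, with $F(p)=1$ for $p\ge1$. Monotone convergence shows that $F$ is left-continuous.

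**Lemma 6.** For $0<p<1$,

$$F(p)\ge\frac1{1+(1-p)^2}.\tag{7}$$

Moreover,

$$F(p)=\begin{cases}1+2p-2\tan\left(\frac\pi4-\frac{1-p}2\right),&\frac12\le p\le1,\\[6pt] \dfrac{2(1-2p\xi)}{1+(1-2p)\xi},&\frac13\le p\le\frac12,\end{cases}\tag{8}$$

where $\xi=t_2-t_1$, $t_1=\frac1{\sqrt2}\tan\frac{1-2p}{\sqrt2}$ and $t_2=\tan\left(\frac\pi4-\frac{3p-1}2\right)$.

*Proof.* Let $\mathcal K$ be the operator on $L^2[0,1]$ with kernel $\mathbf 1\{|s-t|<p\}$, and let $f=\sum_k\mathcal K^k1$. Then $f=1+\mathcal Kf$ and $M=\int f$. The operator is symmetric with norm at most $1$, so $I-\mathcal K$ is positive semidefinite. The Cauchy–Schwarz inequality gives

$$1=\langle1,(I-\mathcal K)f\rangle^2\le\langle1,(I-\mathcal K)1\rangle\,\langle f,(I-\mathcal K)f\rangle=(1-p)^2M,$$

which is (7).

We solve for $f$ piecewise, as is done for uniform random walks in [10]. The function is continuous on $[0,1]$ and symmetric about $1/2$. It satisfies $f'(t)=f(t+p)-f(t-p)$, where $f=0$ outside $[0,1]$.

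On an interval $[u,v]$ where $f'(t)=f(u+v-t)$, the function $f$ is a multiple of $\sin(t-\frac{u+v}2+\frac\pi4)$. On such an interval,

$$f(u)=f(v)\tan\left(\tfrac\pi4-\tfrac{v-u}2\right),\qquad\int_u^vf=f(v)-f(u).\tag{9}$$

For $p\ge1/2$, (9) applies on $[0,1-p]$, and $f=1+M$ on $[1-p,p]$. Integrating $f$ gives the first formula.

For $1/3\le p\le1/2$, put $q=1-2p$ and consider three intervals.

- On $[q,p]$, (9) gives $f(q)=t_2f(p)$, and the integral is $(1-t_2)f(p)$.
- On $[p,1-p]$ we have $f''=-2f$. By symmetry the integral is $2t_1f(p)$.
- On $[0,q]$, the derivative $f'(t)=f(t+p)$ is symmetric about $q/2$. So $f(0)=(t_2-2t_1)f(p)$, and the integral is $q\xi f(p)$.

The equation $f(0)=1+\int_0^pf$ becomes $1=((2-q)\xi-1)f(p)$. Summing the integrals gives $M=2(1-2p\xi)f(p)$, and the second formula follows. ∎

### B. Lower and Upper Bounds

For $t>|r-r'|$, define

$$\omega(r,r',t)=\arccos\frac{r^2+r'^2-t^2}{2rr'}$$

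if $t\le r+r'$, and $\omega=\infty$ otherwise. Then $\operatorname{dist}(r\hat u(\theta),r'\hat u(\theta'))<t$ exactly when $|\theta-\theta'|<\omega(r,r',t)$. Set

$$p_-=\frac{\omega(r_T+\ell,\ r_T-\kappa,\ T-\ell-\kappa)}{2\Phi},\qquad p_+=\frac{\omega(r_T+2\ell\sqrt{1-\nu^2},\ r_T,\ T)}{2\Phi}.$$

Both are well defined under Assumption 1, since $2(\ell+\kappa)=2\ell/\nu<T$.

**Theorem 2.** Let Assumptions 1–3 hold, with uniform arrivals and any $\Phi\in(0,\pi)$. Then

$$F(p_-)\le g\le F(p_+).$$

In the free game, the attackers can also guarantee $J_\infty\le F(p_+)$. If $r_T+\ell<T$, the defender in the free game can guarantee $J_\infty\ge F(p_-)-\epsilon$ for every $\epsilon>0$.

*Proof.* Apply the comparison process to $U_n=(\theta_n+\Phi)/(2\Phi)$.

*Lower bound.* Fix $p<p_-$. The defender engages head-on in marked rounds and retreats in the others. Up to errors that vanish with the margins, a capture at angle $\theta$ leaves it within $\ell$ of $(r_T+\ell)\hat u(\theta)$. It must then reach $(r_T-\kappa)\hat u(\theta')$ by time $T-\kappa$.

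By the definition of $p_-$ and Lemma 3, small margins make this possible whenever $|\theta-\theta'|<2\Phi p$. From the apex it is always possible. So all marked attackers are captured. Now let $p\uparrow p_-$.

In the free game, a retreat ends at radius at most $\max\{0,r_T+2\ell-T\}$, again up to the margins. If $r_T+\ell<T$, this is less than $T-r_T$. Every head-on engagement is then reachable, so the same argument applies.

*Upper bound.* At detection, the attacker forces a miss if it can. Otherwise it moves outward along its own ray to the last point of $\mathcal D$ and stops.

Since $\rho_A<r_T$, the sets $\mathcal D$ and $\mathcal A$ agree on that ray. The attacker is at distance $\nu\ell$ from the center of $\mathcal A$, whose radius is $\ell$. So its line cuts a chord of length at least $2\ell\sqrt{1-\nu^2}$. By safety, this chord lies beyond radius $r_T$. Capture therefore occurs on the ray at a radius above $r_T+2\ell\sqrt{1-\nu^2}$.

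The distance from $r\hat u(\theta)$ to any point of the target arc increases with $r\ge r_T$. By (2), two consecutive captures require $|U_n-U_{n-1}|<p_+$.

Split the first $N$ rounds into maximal blocks linked by jumps of size at least $p_+$. A block of $m$ rounds contains at most $\lceil m/2\rceil$ captures, and exactly that many marks. So $S(N)$ never exceeds the number of marks, in either game. ∎

**Remark 2.** Inequality (4) holds from any starting point $x$, with $W_k(x)$ on the right. Playing against the attackers just described gives $\sup W\le1+M(p_+)$. So when $p_+<1$, the gap in Theorem 1(c) is $O(F(p_+)^k)$.

**Corollary 1.** Let $K$ be convex, let arrivals be uniform, and let Assumption 2 hold. As $\rho_A\to0$, both bounds of Theorem 2 tend to $F(p_0)$, where

$$p_0=\frac1\Phi\arcsin\min\Big\{1,\frac{T}{2r_T}\Big\}>\frac13.$$

*Proof.* We have $\min\{1,p_\pm\}\to\min\{1,p_0\}$, and (8) is continuous. ∎

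For example, when $p_0=1/2$ the value tends to $2-2\tan\frac{\pi-1}4\approx0.8136$. In the same limit $p^*\to1/2$ and $q^*\to1$, so (1) gives only the interval $[2/3,1]$.

## VI. PERFECT DEFENSE IN NARROW CONES

A head-on engagement lets a fast attacker draw the defender almost to the outer arc. The defender can prevent this by placing most of the Apollonius disc behind a wall. Define

$$\Phi_0=\arcsin\frac{7-\sqrt{17}}{16}\approx10.36^\circ.$$

Note that Assumption 2 holds for all $\nu<1$ exactly when $r_T\le\rho_T$.

**Theorem 3.** Let arrivals be uniform.

(a) Fix $r_T\le\rho_T$ and $\Phi<\Phi_0$. There is $\nu_0<1$ such that, for all $\nu\in(\nu_0,1)$ and all $\rho_A$ satisfying Assumption 1, the defender can guarantee $J_\infty=1$ in both games. In the free game it misses only the first attacker.

(b) Fix $r_T=\rho_T$ and $\Phi>\Phi_0$. There is $\eta>0$ such that the attackers can guarantee $J_\infty<1$ in both games whenever Assumption 1 holds, $\nu>1-\eta$ and $2\ell>(1-\eta)\rho_T$.

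*Proof.* Rescale so that $\rho_T=1$. Write $b=r_T\le1$, so $R=b+1$. For $\nu$ near $1$, Assumption 1 implies Assumption 3.

For $\Phi\le\pi/6$ and $s=\sin\Phi$, define $\psi(\Phi)=\arccos(1-4s^2)$ and

$$h(\Phi)=2\sin\Phi+\sin(\Phi+\psi(\Phi))=3s-4s^3+\sqrt{8s^2(1-2s^2)(1-s^2)}.$$

We have $1-3s+4s^3\ge0$ and

$$(1-3s+4s^3)^2-8s^2(1-2s^2)(1-s^2)=(1+s)(1-7s+8s^2).$$

Therefore

$$h(\Phi_0)=1,\qquad h>1\ \text{ on }(\Phi_0,\pi/6].\tag{10}$$

**Part (a).** Put $\psi_0=\psi(\Phi_0)$ and $\lambda=\cos\psi_0=1-4\sin^2\Phi_0$. Note that $\Phi_0+\psi_0<\pi/4$. Let

$$\rho'=\frac1{1+2\gamma}>\rho_A,\qquad\ell'=\gamma\rho'=\frac{1-\rho'}2.$$

As $\nu\to1$, we have $\rho'\to0$ and $\ell'\to1/2$. Below, $\nu$ is close to $1$ in a way that depends only on $b$ and $\Phi$. We treat arrivals $\theta\in[0,\Phi]$; the others are mirror images.

*Step 1: one disc for all these arrivals.* Let $D$ be the disc with radius $\ell'$ and center

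$$c=(c_1,c_2)=(b+\rho')\hat u(\Phi)+\ell'\hat u(\Phi+\psi_0).$$

It cuts the upper wall between the radii $b+\rho'$ and $b+\rho'+2\ell'\lambda$. Rotating a point of $K$ about the apex toward this wall brings it closer to $c$. So all points of $D\cap K$ have radii in that range. Hence

$$\Omega=\{x\in K:\ b\le|x|\le b+2\rho'+2\ell'\lambda\}$$

is a neighborhood of $D\cap K$ in $K$. Its outer radius is less than $R-\rho'$.

The distance from $c$ to the attacker's ray is at most $c_2$. By (10),

$$c_2\to b\sin\Phi+\tfrac12\sin(\Phi+\psi_0)<\tfrac12.$$

So the ray crosses the circle of radius $\nu\ell'$ about $c$. Let $a$ be the crossing nearer the apex, and put

$$z=a+\rho'\,\frac{a-c}{\nu\ell'}.$$

The point $z$ is on the inner side of the upper wall, because $c$ is on the outer side. It is on the inner side of the lower wall because $\rho'<b\sin\Phi$. The Apollonius disc of $(a,z)$ is exactly $D$. Thus $(a,z)$ is safe, and Lemma 2 gives a capture in $\Omega$.

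*Step 2: a condition for reaching $z$.* We have $|a|-\rho'\le z\cdot\hat u(\theta)\le|a|$. Let $A=R-\rho'-z\cdot\hat u(\theta)$, and suppose that the defender's initial position $x$ satisfies

$$|x|\le R-\rho',\qquad|x-z|\le A/\nu.\tag{11}$$

By Lemma 3, the defender reaches $z$ undetected at time $A/\nu$, when the attacker has not yet passed $a$. It waits there. The separation decreases to $\rho'$ as the attacker reaches $a$, and Step 1 applies.

*Step 3: every $x\in\Omega$ satisfies (11).* It suffices to prove $|x-a|+|a|+2\rho'<R$. By continuity and compactness, it is enough to prove

$$|x-a|+|a|<b+1\tag{12}$$

in the limiting figure $\nu=1$, where $b\le|x|\le b+\lambda$.

In that figure, $a=b\hat u(\Phi)$ for $\theta=\Phi$. The power of the apex with respect to $D$ is $b(b+\lambda)$, so $|a|\le b+\lambda/2$ for $\theta=0$. Since $D$ is convex, every $a$ lies in the triangle with vertices $0$, $b\hat u(\Phi)$ and $(b+\lambda/2)\hat u(0)$. The left side of (12) is convex in $a$, so we check the vertices.

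- At $0$, we have $|x|\le b+\lambda<b+1$.
- At $b\hat u(\Phi)$, we have $|x-a|^2\le\lambda^2+4(1+\lambda)\sin^2\Phi<1$.
- At $(b+\lambda/2)\hat u(0)$, we have

$$|x-a|^2\le\tfrac{\lambda^2}4+12\sin^2\tfrac\Phi2<\tfrac{\lambda^2}4+4\sin^2\Phi<\big(1-\tfrac\lambda2\big)^2.$$

So once the defender starts a round in $\Omega$, it never misses again.

*Step 4: entering $\Omega$.* In the free game, the defender spends the first round walking to radius $b$ along the wall farther from the attacker. It has time because $b<T$. It is not detected because $\rho_A<b\sin\Phi$.

In the restart game, a head-on capture from the apex with small margins leaves the defender at some $x$ with $b<|x|<b+2\ell'=R-\rho'$. Suppose that $x\notin\Omega$. For every $\theta$ we have $A\ge1-\lambda/2-o(1)>1/2$. Also $\rho'<(1-\nu^2)/(2\nu)$. Therefore

$$\big|\,|x|\hat u(\theta)-z\,\big|^2\le A^2+\rho'^2\le\frac{A^2}{\nu^2}-\frac{1-\nu^2}4.$$

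Thus (11) holds whenever $\theta$ is within a fixed positive angle of $\angle x$. For other arrivals the defender retreats, restarts and tries again. Each attempt succeeds with probability bounded away from zero. The expected total number of misses is finite, so $J_\infty=1$.

**Part (b).** Here $b=1$. If $\Phi>\pi/6$, then $p_+\to\pi/(6\Phi)<1$ as $\nu\to1$, and Theorem 2 applies. So let $\Phi_0<\Phi\le\pi/6$.

We claim that the following holds for some $\eta\in(0,1/2)$. If the parameters are as in (b) and $|\theta|<\eta$, then every safe dominance region at detection contains a point farther than $1+2\eta$ from one of the corners $\hat u(\pm\Phi)$.

Suppose not. Letting $\eta\to0$ along a subsequence, we obtain a limit disc $D$ of radius $1/2$ that contains a point of the axis at radius at least $1$. That point is interior to $K$, so $D\cap K$ is the closure of $(\operatorname{int}D)\cap K$. Hence every point of $D\cap K$ has norm at least $1$ and lies within distance $1$ of both corners. By symmetry, we may assume that the center $c$ has $0\le c_2\le1/2$.

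If $\angle c\le\Phi$, the radial diameter of $D$ lies in $K$. Its outer end has norm at least $2$, so it cannot be within distance $1$ of both corners.

If $\angle c>\Phi$, the rotation argument of Step 1 shows that $D$ meets the upper wall. Let the chord have radii $b'\ge1$ and $b'+\lambda'$. The distance bound to the lower corner gives $b'+\lambda'\le2\cos2\Phi$, so $\lambda'\le\cos\psi(\Phi)$. Hence

$$c=b'\hat u(\Phi)+\tfrac12\hat u(\Phi+\psi')\quad\text{for some }\psi'\in[\psi(\Phi),\pi/2].$$

By concavity of the sine and (10),

$$2c_2\ge2\sin\Phi+\sin(\Phi+\psi')\ge\min\{h(\Phi),\ 2\sin\Phi+\cos\Phi\}>1.$$

This contradiction proves the claim.

Let each attacker force a miss when it can. Otherwise, if $|\theta|<\eta$, it stops at a point given by the claim. Since $T=1/\nu<1+2\eta$, condition (2) then fails for all next arrivals in a fixed angular neighborhood of one corner. So each pair of rounds contains a miss with conditional probability bounded away from zero. ∎

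**Corollary 2.** Fix $r_T\le\rho_T$ and $\Phi<\Phi_0$, with uniform arrivals. Let $\nu\to1$ and $2\ell\to\rho_T$ subject to Assumption 1. Then the value is eventually $1$, while the upper bound in (1) tends to $1/2$.

*Proof.* In [1], $q^*$ is the least probability of the next capture over the disc of radius $\ell$ centered at $(r_T+\ell)\hat u(0)$. Applying (2) at its outermost point gives $q^*\le\omega(r_T+2\ell,r_T,T)/\Phi$. This tends to $0$ because $T-2\ell\to0$. Theorem 3(a) gives the value. ∎

Awarding ties to the defender only makes (2) non-strict, so the corollary also holds under the convention of [1].

## VII. NUMERICAL RESULTS

We evaluate Theorem 2 for the geometry used in [1]: $r_T=6$, $\rho_T=8$, $\nu=0.85$ and $\Phi=\pi/3$. In every row Assumptions 1–3 hold and $r_T+\ell<T$, so the bounds apply to both games. Our percentages are rounded outward.

| $\rho_A$ | $p_-$ | $p_+$ | Theorem 2 | Lower bound of [1] | Upper bound of [1] |
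|---|---|---|---|---|---|
| 1 | 0.3149 | 0.6075 | 68.0 to 87.9 | 63.48 | 80.96 |
| 0.5 | 0.5708 | 0.7218 | 85.7 to 93.5 | at most 72.4 | 100 |
| 0.1 | 0.7934 | 0.8297 | 96.2 to 97.4 | at most 83.6 | 100 |

The entry 68.0 uses (7), and our other entries use (8). The first row quotes the figures reported in [1] for $N=200$. In the other rows, (2) gives $p^*\le\omega(r_T+2\ell,r_T,T)/(2\Phi)$, and $p_->1/2$ gives $q^*=1$.

The lower bound improves in every row, and the upper bound improves in the last two. For $\rho_A=1$ our upper bound is larger than the figure in [1], but it holds against every defender strategy. We have not evaluated the iteration of Theorem 1 numerically.

## VIII. CONCLUSIONS

We characterized the value of the conical defense game with restarts by a monotone iteration for the length of a run of captures. For uniform arrivals we derived closed-form bounds, which become exact in convex cones as the sensing radius vanishes. We also showed that the walls permit perfect long-run defense against sufficiently fast attackers when $r_T\le\rho_T$ and $\Phi<\Phi_0$, and that this angle is sharp.

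Two questions remain open. One is the exact value of the free game for general sensing radii. The other is whether Theorem 3(a) holds at every speed ratio under Assumptions 1–3.
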